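# Exceptional service times and product form at departure instants for loss systems in a random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable $M/G/1/\infty$ queue with constant arrival rate and i.i.d. service times, coupled to a countable random environment. Departures make the environment jump, and the environment can block both service and arrivals. We ask which service time distributions give the Markov chain embedded at departure instants a product form steady state.

We give the complete answer when the jump matrix is injective on the working states, as it is in the standard inventory models. Two cases are to be expected: service is exponential, or the distribution of the environment does not depend on when the next departure occurs. There is exactly one further case. The environment relaxes at a single exponential rate $s$, and the service time belongs to an explicit family of *$s$-exceptional* distributions. Such distributions with mean $m$ exist if and only if $sm>1$.

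Hence, for $(r,S)$ and $(r,Q)$ inventories with $r\ge1$, lost sales and exponential lead times, product form at departures forces exponential service exactly when the mean service time is at most the mean lead time. For finite environments with arbitrary jump matrices we settle the question for service times with an analytic density.

## 1 Introduction

A queue coupled to an inventory, a repair facility or a downstream buffer becomes much easier to analyse when the two components are independent in equilibrium. Krenzler and Daduna [KD13] treated such couplings in one framework, the *loss system in a random environment*. For exponential service and constant arrival rate they obtained a product form, both in continuous time and for the chain embedded at departure instants. For general service times their results on the embedded chain point in opposite directions.

**Introductory example (i): reorder point $0$.** Each service consumes one item of stock. When the stock is empty, service stops and arriving customers are lost. If replenishment is ordered only at stock level $0$, the embedded chain has product form for every service time distribution [KD13, Sections 5.3 and 6.2].

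**Introductory example (ii): reorder point $1$.** Under the $(r,S)=(1,2)$ policy a delivery can arrive during a service. With arrival rate $1$, lead time rate $3$ and deterministic service time $1/2$, there is no product form [KD13, Section 5.2].

Which service time distributions give a product form in example (ii)? Burke's theorem and its classical converses suggest that only the exponential distribution does. We show that, with the same rates, a continuum of other distributions with mean $1/2$ do so as well. If the lead time rate is lowered from $3$ to $2$, only the exponential distribution remains.

In Section 2 we describe the model and reduce product form to an integral equation. Section 3 constructs the exceptional distributions and determines their exact parameter range. The main result is Theorem 4.1. For injective jump matrices it lists all product forms at departure instants. For arbitrary jump matrices it lists all those in which the queue length is also independent of the environment just before the jump. Section 4.2 drops both requirements for finite environments and analytic service densities. Section 5 treats inventory, maintenance and tandem models. Two analytic lemmata are proved in Section 6.

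**Related work.** Product forms for exponential queueing-inventory systems with lost sales go back to Schwarz et al. [SSD+06]. They were extended to general lead times in [SAH13] and to environments with queue length dependent dynamics in [OKDK23]; see also the thesis [Kre16] and the survey [SAM23]. Vineetha [Vin08] studied general service times by embedded chains. The closest results known to us are the sufficient condition and the counterexample in [KD13, Section 5]. That sufficient condition allows queue length dependent service, which we do not consider.

Burke [Bur56] proved that in the stationary $M/M/1$ queue an interdeparture time is independent of the queue length at its end. Converses to his output theorem for $M/G/1$ are due to Finch [Fin59] and to Disney, Farrell and de Morais [DFM73]. They assume full independence or a renewal output. An environment tests only certain functions of the interdeparture time, and this leaves room for the exceptional distributions.

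The nearest relative of these distributions that we know is the delay exponential distribution of [AMX24] (Remark 3.3). Our existence criterion is of the type familiar from delay differential equations, where non-oscillation corresponds to a real characteristic root [GL91].

**Notations and conventions.**

- Distributions on countable sets are row vectors.
- $B$ denotes both a measure and its distribution function. We write $\bar B=1-B$ and $\tilde B(u)=\int e^{-ut}B(dt)$.
- $gB$ is the signed measure $g(t)B(dt)$, and $*$ is convolution.
- Derivatives at the left end of an interval are one-sided.

## 2 The $M/G/1/\infty$ loss system

### 2.1 The model

Customers arrive in a Poisson-$\lambda$ stream, $\lambda>0$, at a single FCFS server with infinite waiting room. Service times are i.i.d. with distribution $B$, where $B(0)=0$. Their mean $m$ satisfies $\rho:=\lambda m<1$. We write
$$d:=\inf\operatorname{supp}B\ge0$$
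for the minimal service time.

As in [KD13], the environment $Y$ lives on a countable set $K=K_W+K_B$ of working and blocking states.

1. Between departures, $Y$ moves according to a generator $V=(v(k,l))$.
2. At a departure, $Y$ jumps according to a stochastic matrix $R$. Only the $K_W\times K$ submatrix $R_W$ is used.
3. While $Y\in K_B$, arrivals are lost and service is suspended. The service is later resumed where it stopped.

**Standing assumption.** From every initial state, the process generated by $V$ alone is non-explosive and almost surely spends an infinite total time in $K_W$. For finite $K$ this only says that $K_W$ can be reached under $V$ from every blocking state.

By *working time* we mean the clock that runs only while $Y\in K_W$. On this clock the queue length $X$ is that of an ordinary $M/G/1/\infty$ queue. The $V$-process becomes a Markov process on $K_W$, whose transition matrices we call $P_t$. Their entries are continuous in $t$ and converge as $t\to\infty$ [Chu67, §§II.1, II.10].

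Let $J(k,l)$ be the probability that $l$ is the first working state of the $V$-process started in $k$. In particular $J(k,k)=1$ for $k\in K_W$. For finite $K$ we have, in block notation,
$$P_t=e^{tG},\qquad G=V_{WW}+V_{WB}(-V_{BB})^{-1}V_{BW}.$$

We call $R_W$ *injective* if $xR_W=0$ with $x\in\ell^1(K_W)$ implies $x=0$. This holds, for example, when the rows of $R_W$ have disjoint supports.

### 2.2 Observing the system at departure instants

Let $\tau_0=0$, let $\tau_1<\tau_2<\dots$ be the departure instants, and put
$$\hat Z(n)=(\hat X(n),\hat Y(n))=(X(\tau_n),Y(\tau_n)).$$
Then $\hat Z$ is a Markov chain, and $\hat X$ is the usual embedded $M/G/1$ chain. Denote the strictly positive stationary distribution of $\hat X$ by $\hat\xi$. Every stationary distribution of $\hat Z$ has first marginal $\hat\xi$.

Let $\hat\theta$ be a distribution on $K$. We start $\hat Z$ in $\hat\xi\otimes\hat\theta$ and put $\alpha:=\hat\theta J$.

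**Definition 2.1.** The system has *product form with $\hat\theta$* if $\hat\xi\otimes\hat\theta$ is stationary for $\hat Z$. The product form is *strong* if, in addition, $\hat X(1)$ and $Y(\tau_1-)$ are independent.

The working time up to $\tau_1$ is
$$D=\sigma+T\,1_{[\hat X(0)=0]}\ \ge d,$$
where $\sigma\sim B$, $T\sim\exp(\lambda)$ and $\hat X(0)$ are independent. Up to $\tau_1$ the environment evolves, in working time, independently of the queue. The conditional distribution of $Y(\tau_1-)$ given $\hat X(1)=n$ is therefore
$$\delta_n=E[\alpha P_D\mid \hat X(1)=n].\tag{2.1}$$

Product form means that $\delta_nR_W=\hat\theta$ for all $n$. It is strong if moreover $\delta_n$ does not depend on $n$. In particular, **if $R_W$ is injective, every product form is strong.**

**Definition 2.2.** A bounded continuous function $\phi:[0,\infty)\to\mathbb R$ is *neutral* if $E[\phi(D)\mid\hat X(1)=n]$ does not depend on $n$. This constant is the *value* of $\phi$.

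Neutral functions form a vector space containing the constants. Neutrality depends only on the restriction of $\phi$ to $[d,\infty)$.

**Lemma 2.3.** *Let $\phi$ be bounded and continuous, and put*
$$\psi(t)=E\phi(t+T),\qquad \chi(t)=\psi(t)-\psi(d).$$
*Then $\phi$ is neutral if and only if*
$$\chi(t)\,B(dt)=\Big(\int_{[0,t]}\bar B(t-x)\,\chi'(x)\,B(dx)\Big)\,dt.\tag{2.2}$$
*In that case its value is $\psi(d)=E\phi(d+T)$.*

*Proof.* The function $\psi$ is $C^1$ and satisfies $\phi=\psi-\psi'/\lambda$. Both $\psi$ and $\psi'$ are bounded. For the moment let $\chi=\psi-c$ with an arbitrary constant $c$.

For $0<z<1$ put $u=\lambda(1-z)$. The Pollaczek–Khinchine formula gives $\hat\xi(0)=1-\rho$ and
$$w:=Ez^{(\hat X(0)-1)^+}=\frac{1-\rho}{1-\lambda(1-\tilde B(u))/u}>0.$$
Thus $w-(1-\rho)=w\lambda(1-\tilde B(u))/u$.

Now $\hat X(1)$ is $(\hat X(0)-1)^+$ plus the number of arrivals during $\sigma$. Separating the event $\hat X(0)=0$, we obtain
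$$\begin{aligned}
E\big[z^{\hat X(1)}(\phi(D)-c)\big]
&=(1-\rho)E[e^{-u\sigma}\chi(\sigma)]+(w-1+\rho)\,E\big[e^{-u\sigma}(\chi-\chi'/\lambda)(\sigma)\big]\\
&=w\Big\{E[e^{-u\sigma}\chi(\sigma)]-\frac{1-\tilde B(u)}{u}\,E[e^{-u\sigma}\chi'(\sigma)]\Big\}.
\end{aligned}$$
The braces contain the difference of the Laplace transforms of the two finite signed measures in (2.2). So $\phi$ is neutral with value $c$ if and only if $\psi-c$ solves (2.2).

In that case the braces vanish for all $u>0$. Divide by $\tilde B(u)$ and let $u\to\infty$. The measures $e^{-ut}B(dt)/\tilde B(u)$ converge weakly to the point mass at $d$. Hence $\chi(d)=0$, that is, $c=\psi(d)$. ∎

If $B$ is exponential, (2.2) holds whenever $\chi(0)=0$. So every $\phi$ is neutral, which is Burke's independence property.

**Corollary 2.4.** *If the system has product form with $\hat\theta$, then $\hat\theta$ solves the environment equation*
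$$\hat\theta=\int_0^\infty\lambda e^{-\lambda t}\,\hat\theta JP_{d+t}R_W\,dt.\tag{2.3}$$

*Proof.* By (2.1), the $k$-th coordinate of $\alpha P_tR_W$ is neutral with value $\hat\theta(k)$. Apply Lemma 2.3. ∎

Equation (2.3) involves $B$ only through $d$. For $d=0$ it is the equation found for exponential service in [KD13, Section 4.2].

## 3 Exceptional service time distributions

Fix $s,d>0$ and put $\kappa=e^{-sd}$. Let $\Phi$ be a random variable with transform
$$f(u)=Ee^{-u\Phi}=(1-\kappa)\sum_{j\ge1}\kappa^{j-1}\frac{js}{js+u},\qquad u>-s.\tag{3.1}$$
Thus $\Phi$ is the minimum of a geometric number of independent $\exp(s)$ variables; this is the exponential-geometric distribution of [AL98]. Its mean is $E\Phi=-(1-\kappa)\log(1-\kappa)/(\kappa s)$.

**Definition 3.1.** A distribution $B$ on $[0,\infty)$ is *$s$-exceptional* if, for some $d>0$ and $C>0$,
$$\tilde B(u)=\frac1{f(u)+Cu\,e^{du}},\qquad u\ge0.\tag{3.2}$$

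**Theorem 3.2.**

**(a)** *The right side of (3.2) is the transform of a distribution on $[0,\infty)$ if and only if*
$$C\ \ge\ C^*(s,d):=\min_{0<a<s}\frac{e^{ad}f(-a)}{a}.$$
*This distribution has left endpoint $d$ and mean $C-E\Phi$.*

**(b)** *An $s$-exceptional distribution with mean $m$ exists if and only if $sm>1$. In that case there is exactly one for each sufficiently small $d>0$.*

*Proof.* **(a)** Put $H=d+\Phi$ and $h(u)=Ee^{-uH}=e^{-du}f(u)$. The function $h(-a)/a$ is continuous on $(0,s)$ and tends to $\infty$ at both ends. So if $C\ge C^*$, there is an $a\in(0,s)$ with $h(-a)=Ca$. For $u\ge0$,
$$Cu+h(u)=(u+a)\big(C-\ell(u)\big),$$
where
$$\ell(u):=\frac{h(-a)-h(u)}{u+a}=\int_0^\infty e^{-ut}\,E\big[e^{a(H-t)};H>t\big]\,dt.$$
Thus $\ell$ is the transform of a nonnegative function with integral $\ell(0)=C-1/a<C$. Consequently
$$\frac1{f(u)+Cue^{du}}=e^{-du}\cdot\frac a{u+a}\cdot\frac1{Ca}\sum_{n\ge0}\Big(\frac{\ell(u)}C\Big)^n.\tag{3.3}$$
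The last factor is the transform of a compound geometric distribution with an atom at $0$. So (3.3) is the transform of a distribution with left endpoint $d$. Differentiating (3.2) at $0$ gives the mean.

If $C<C^*$, the denominator in (3.2) is positive on $(-s,\infty)$, so the right side is analytic there. Suppose it is the transform of some $\sigma\ge0$. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [Wid41, Theorem II.5b]. Hence (3.2) equals $Ee^{-u\sigma}\ge1$ on $(-s,0]$. But it tends to $0$ as $u\downarrow-s$, a contradiction.

**(b)** By (3.3), the mean exceeds $d+1/a>1/s$.

Conversely, let $sm>1$ and fix $a\in(1/m,s)$. As $d\downarrow0$ we have $\kappa\uparrow1$, so the weights in (3.1) move to $j=\infty$ and $f(-a)\to1$. For small $d$ it follows that
$$C^*(s,d)\le e^{ad}f(-a)/a<m<m+E\Phi.$$
So $C=m+E\Phi$ is admissible, and it is the only value that gives mean $m$. ∎

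**Remark 3.3.** Equation (3.2) can be written as $e^{du}\tilde B(u)=(1-\tilde B(u)f(u))/(Cu)$. For independent $\sigma\sim B$ and $\Phi$, this says that
$$\sigma-d\ \text{ has the stationary excess distribution of }\ \sigma+\Phi.$$
It is a deformation of the fixed point equation that characterizes the exponential distribution. The density of $B$ is $P(\sigma+\Phi>t-d)/C$ for $t>d$. It is constant on $(d,2d)$ and decreases afterwards. Replacing $\Phi$ by $0$ gives the delay exponential distribution of [AMX24].

**Example 3.4.** Take $s=1$ and $d=\log2$. Then $f(-\frac12)\le\frac53$, so $C^*\le\frac{10}{3}\sqrt2<5$. Hence
$$\tilde B(u)=\Big(5u\,2^u+\sum_{j\ge1}\frac{2^{-j}j}{j+u}\Big)^{-1}$$
defines a $1$-exceptional distribution with mean $5-\log2$.

The next lemma connects these distributions with the queue.

**Lemma 3.5.** *Let $B$ be a service time distribution with left endpoint $d>0$, and let $s>0$. Then $e^{-st}$ is neutral if and only if*
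$$q(u):=\frac{e^{-du}}u\Big(\frac1{\tilde B(u)}-f(u)\Big)$$
*satisfies $q(u+s)=q(u)$ for all $u>0$. In particular, if $B$ is $s$-exceptional, then $e^{-st}$ is neutral for every $\lambda<1/m$.*

*Proof.* For $\phi(t)=e^{-st}$, the function $\chi$ is a nonzero multiple of $e^{-st}-\kappa$. The transform of (2.2) reads
$$\tilde B(u+s)-\kappa\tilde B(u)=-s\,\frac{1-\tilde B(u)}u\,\tilde B(u+s).$$
Dividing by $(u+s)\tilde B(u)\tilde B(u+s)$ gives the equivalent equation
$$\frac1{u\tilde B(u)}-\frac{\kappa}{(u+s)\tilde B(u+s)}=\frac1u-\frac1{u+s}.\tag{3.4}$$
By (3.1), $f(u)/u=1/u-(1-\kappa)\sum_{j\ge1}\kappa^{j-1}/(u+js)$. Therefore
$$\frac{f(u)}u-\kappa\,\frac{f(u+s)}{u+s}=\frac1u-\frac1{u+s}.$$
Subtracting this from (3.4) and multiplying by $e^{-du}$ turns (3.4) into $q(u)=q(u+s)$. Under (3.2) we have $q\equiv C$. ∎

## 4 Steady state distribution at departure instants

### 4.1 The characterization theorem

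**Theorem 4.1.** *Consider the system of Section 2.1. Let $\hat\theta$ be a distribution on $K$ and $\alpha=\hat\theta J$. The system has a strong product form with $\hat\theta$ if and only if $\hat\theta$ solves (2.3) and at least one of the following holds:*

- **(i)** *$B$ is exponential;*
- **(ii)** *$\alpha P_t$ is constant for $t\ge d$;*
- **(iii)** *for some $s>0$, $B$ is $s$-exceptional and there are vectors $\omega,\zeta$ with $\alpha P_t=\omega+e^{-st}\zeta$ for $t\ge d$.*

*If $R_W$ is injective, the same conditions characterize product form with $\hat\theta$.*

**Remark 4.2.** No smoothness of $B$ and no bound on the rates in $V$ is assumed.

For finite $K$, equation (2.3) always has a stochastic solution, and by analyticity the identities in (ii) and (iii) extend to all $t\ge0$. They are then equivalent to
$$\alpha G=0\qquad\text{and}\qquad\alpha G(G+sI)=0,$$
respectively. The sufficient condition of [KD13, Section 5.3] gives $G=0$ and so falls under (ii).

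The necessity part rests on the following proposition.

**Proposition 4.3.** *Let $B$ be non-exponential. Let $\phi$ be continuous on $[0,\infty)$, have a finite limit at $\infty$, and be non-constant on $[d,\infty)$. Suppose that all shifts $\phi(\cdot+y)$, $y\ge0$, are neutral.*

*Then there is an $s>0$, determined by $B$ alone, such that $B$ is $s$-exceptional and $\phi(t)=a_0+a_1e^{-st}$ on $[d,\infty)$ for some constants $a_0,a_1$.*

*Proof.* Let $\psi(t)=E\phi(t+T)$. It has a limit at $\infty$, and it is non-constant on $[d,\infty)$ because $\phi=\psi-\psi'/\lambda$. By Lemma 2.3, each of the functions
$$\chi_y(t)=\psi(t+y)-\psi(d+y),\qquad y\ge0,$$
solves (2.2). We use two facts about them.

- **(A)** For each $t>d$ there is a $y$ with $\chi_y(t)\ne0$. Otherwise $\psi$ would have period $t-d$ on $[d,\infty)$ and, being convergent, would be constant there.
- **(B)** There is a $y$ with $\chi_y'(d)=\psi'(d+y)\neq0$.

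By (A), (B) and Lemma 6.1, $B$ has a density $b$ that is right-continuous and locally of bounded variation on $(d,\infty)$. On that interval, for every $y$,
$$\chi_y(t)\,db(t)=-\Big(\int_0^tb(t-x)\,b(x)\,\chi_y'(x)\,dx\Big)dt.\tag{4.1}$$

**Step 1: $d>0$.** Suppose that $d=0$. By (B) and Lemma 6.2, $b$ agrees near $0$ with $e_\beta(t)=\beta e^{-\beta t}$ for some $\beta>0$. Since $B$ is not exponential,
$$t_0:=\sup\{t:\ b=e_\beta\text{ on }(0,t)\}$$
is finite. Choose $y$ with $\chi_y(t_0)\ne0$. By (4.1), $b$ is absolutely continuous near $t_0$, so $b(t_0)=e_\beta(t_0)$.

The function $e_\beta$ also satisfies (4.1), because $\chi_y(0)=0$. Both $b$ and $e_\beta$ are bounded on bounded intervals. Put $M(t)=\sup_{(0,t]}|b-e_\beta|$. Subtracting the two equations gives a constant $L$ such that $|b'(t)-e_\beta'(t)|\le LM(t)$ almost everywhere in a right neighbourhood of $t_0$. Hence $M(t)\le L(t-t_0)M(t)$ there. So $M$ vanishes beyond $t_0$, a contradiction.

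**Step 2: a functional equation.** The right side of (4.1) vanishes for $t<2d$. By (A), $b$ is therefore a constant $\beta$ on $(d,2d)$. We have $\beta>0$ because $d\in\operatorname{supp}B$.

For $2d<t<3d$, the integral in (4.1) equals
$$\beta^2\int_d^{t-d}\chi_y'(x)\,dx=\beta^2\chi_y(t-d).$$
By (A) again, $b$ is $C^1$ on $(2d,3d)$. Put
$$F(y)=\psi(d+y),\qquad g(x)=-b'(2d+x)/\beta^2.$$
Then (4.1) becomes
$$F(y+x)-F(y)=g(x)\,\big[F(y+d+x)-F(y)\big],\qquad y\ge0,\ 0<x<d.\tag{4.2}$$
The function $g$ depends only on $B$.

**Step 3: solving (4.2).** By (A) there is a $y_0$ with $F(y_0+d)\ne F(y_0)$. Solving (4.2) for $g$ at $y=y_0$ shows that $g$ extends to $x=0$ with $g(0)=0$, and that near $0$ it is as smooth as $F$. Differentiate (4.2) at $x=0$ and write $g_1=g'(0)$:
$$F'(y)=g_1\,[F(y+d)-F(y)].\tag{4.3}$$
Hence $g_1\ne0$ and, by induction, $F\in C^\infty$. So $g_2=g''(0)$ exists, and differentiating (4.2) twice at $x=0$ gives
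$$F''(y)=g_2\,[F(y+d)-F(y)]+2g_1F'(y+d).$$
By (4.3), the bracket equals $F'(y)/g_1$. By the derivative of (4.3), $g_1F'(y+d)=F''(y)+g_1F'(y)$. Substituting both,
$$F''=-sF',\qquad s:=\frac{g_2}{g_1}+2g_1.$$
The number $s$ depends only on $B$. It is positive because $F$ is bounded and non-constant. Thus $\psi$, and with it $\phi$, has the form $a_0+a_1e^{-st}$ on $[d,\infty)$ with $a_1\neq0$.

**Step 4: identifying $B$.** By Step 3, $e^{-st}$ is neutral. So the function $q$ of Lemma 3.5 has period $s$. Since $b=\beta$ on $(d,2d)$, we have $ue^{du}\tilde B(u)\to\beta$ as $u\to\infty$, and hence $q(u)\to1/\beta$. A periodic function with a limit is constant. This is (3.2) with $C=1/\beta$. ∎

*Proof of Theorem 4.1.* For $k\in K_W$ put $\phi_k(t)=(\alpha P_t)(k)$. By dominated convergence, $\phi_k$ is continuous and has a limit at $\infty$.

*Sufficiency.* In each of the three cases all $\phi_k$ are neutral. For (i) this was noted after Lemma 2.3, for (ii) it is trivial, and for (iii) it is Lemma 3.5. By (2.1) and Lemma 2.3, $\delta_n=E[\alpha P_{d+T}]$ for all $n$. Equation (2.3) then says that $\delta_nR_W=\hat\theta$.

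*Necessity.* Equation (2.3) holds by Corollary 2.4. Since $\delta_n$ does not depend on $n$, neither does
$$\delta_nP_y=E[\alpha P_{D+y}\mid\hat X(1)=n].$$
So all shifts of all $\phi_k$ are neutral. If (i) and (ii) both fail, Proposition 4.3 applies to every $\phi_k$ that is non-constant on $[d,\infty)$, and there is at least one such $k$. The rate $s$ is the same for all of them, which gives (iii).

The last assertion was noted after (2.1). ∎

Taking $\phi(t)=e^{-st}$ in Proposition 4.3, and using Lemma 3.5 and Theorem 3.2, gives a statement about the queue alone.

**Corollary 4.4.** *Let $s>0$. In the stationary $M/G/1/\infty$ queue, $E[e^{-sD}\mid\hat X(1)]$ is constant if and only if $B$ is exponential or $s$-exceptional. Among service time distributions with mean $m$, this property characterizes the exponential one if and only if $sm\le1$.*

### 4.2 Arbitrary jump matrices

A non-injective jump can erase a dependence that was present just before the departure. For finite environments, product form still restricts $B$ near its left endpoint.

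**Theorem 4.5.** *Let $K$ be finite and $R$ arbitrary. Let $\hat\theta$ be a distribution on $K$ and $\alpha=\hat\theta J$. Consider the condition*
$$\alpha P_tR_W=\hat\theta\quad\text{for all }t\ge0.\tag{4.4}$$

**(a)** *If (4.4) holds, the system has product form with $\hat\theta$ for every $B$ with $\rho<1$.*

**(b)** *If the system has product form with $\hat\theta$ and (4.4) fails, then $B$ has a density on some interval $(d,d+\varepsilon)$. This density is $\beta e^{-\beta t}$ with $\beta>0$ if $d=0$. It is a constant, possibly zero, if $d>0$.*

**(c)** *Let $B$ be non-exponential and absolutely continuous, with a density that is real-analytic on $(d,\infty)$. Then the system has product form with $\hat\theta$ if and only if (4.4) holds.*

*Proof.* **(a)** is immediate from (2.1).

**(b)** Every coordinate of $\alpha P_tR_W$ is neutral, and its value is the corresponding coordinate of $\hat\theta$. Since (4.4) fails, some coordinate is non-constant. The associated $\psi$ is a coordinate of $\lambda\alpha(\lambda I-G)^{-1}e^{tG}R_W$. So $\chi$ is a non-constant entire function that solves (2.2) and vanishes at $d$.

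If $d=0$, Lemma 6.2 applies. If $d>0$, choose $\varepsilon<d$ such that $\chi$ has no zero in $(d,d+\varepsilon)$. The measure $B*(\chi'B)$ is carried by $[2d,\infty)$. So Lemma 6.1 gives a density $b$ with $db=0$ on $(d,d+\varepsilon)$.

**(c)** Suppose that product form holds and (4.4) fails. By (b) and analytic continuation, the density is exponential on $(0,\infty)$ or constant on $(d,\infty)$. Both are impossible. The converse is (a). ∎

Part (c) covers the non-exponential phase-type, gamma, Weibull, lognormal and Pareto distributions. In particular, phase-type service times never show the phenomenon in case (iii) of Theorem 4.1, although they are weakly dense.

**Example 4.6.** Injectivity cannot be dropped from the last sentence of Theorem 4.1. Let $K=\{0,1,2,3\}$ and $K_B=\{0\}$. Let the positive entries of $V$ and $R_W$ be
$$v(0,1)=v(1,2)=v(2,3)=1,\qquad R(1,1)=R(2,0)=R(3,1)=1.$$
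Take $\lambda=1$ and deterministic service time $1/2$.

If $\hat\theta$ is carried by $\{0,1\}$, then $\alpha$ is the point mass at $1$. The vector $\alpha P_tR_W$ gives mass $te^{-t}$ to state $0$ and the rest to state $1$. For $\phi(t)=te^{-t}$ we get $\psi(t)=e^{-t}(2t+1)/4$ and $\psi'(1/2)=0$. So both sides of (2.2) vanish.

The system therefore has product form with $\hat\theta(0)=e^{-1/2}/2=1-\hat\theta(1)$, although none of (i)–(iii) holds.

## 5 Applications

In each of the following models, $K$ is finite and $R$ maps distinct working states to distinct states. So $R_W$ is injective and Theorem 4.1 lists all product forms.

### 5.1 Inventory models

Let $Y$ be the stock level, $K_B=\{0\}$, and $R(k,k-1)=1$ for $k\ge1$. At levels $k\le r$ a delivery arrives at rate $\nu_k>0$, as in [KD13, Section 6.1]. It raises the stock to $S>r$ under the $(r,S)$ policy, and by $Q>r$ under the $(r,Q)$ policy. For $r=0$ we have $G=0$, which is introductory example (i).

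**Proposition 5.1.** *Let $r\ge1$. Under either policy, $\hat Z$ has a stationary distribution of product form if and only if*

- *$B$ is exponential, or*
- *$\nu_1=\dots=\nu_r=:\nu$ and $B$ is $\nu$-exceptional.*

*Thus a non-exponential product form with mean service time $m$ exists if and only if $\nu_1=\dots=\nu_r>1/m$.*

*Suppose that product form holds and $\nu_1=\dots=\nu_r=\nu$, and put $c=\lambda e^{-\nu d}/(\lambda+\nu)$. Under the $(r,S)$ policy,*
$$\hat\theta(k)\propto c^{(r-k)^+}\quad(0\le k<S),\qquad\hat\theta(S)=0.$$
*Under the $(r,Q)$ policy,*
$$\hat\theta(k)=\frac{c^{(r-k)^+}}Q\quad(0\le k<Q),\qquad\hat\theta(Q+j)=\frac{1-c^{\,r-j}}Q\quad(0\le j\le r).$$

*Proof.* Equation (2.3) is the balance equation of a finite Markov chain in which each of the states $0,\dots,r$ is accessible from every state. So it has a unique stochastic solution, and this solution is positive on these states.

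In working time, a state $k\in\{1,\dots,r\}$ is left at rate $\nu_k$ for an absorbing state above $r$. Hence
$$(\alpha P_t)(k)=\hat\theta(k)e^{-\nu_kt},\qquad 1\le k\le r.$$
So (ii) fails, and (iii) requires $\nu_1=\dots=\nu_r=s$. Conversely, if these rates all equal $\nu$, then $G(G+\nu I)=0$. Theorems 4.1 and 3.2(b) give the first two assertions.

With equal rates, the chain in (2.3) moves as follows. From $k>r$ it goes to $k-1$. From $1\le k\le r$ it goes to $k-1$ with probability $Ee^{-\nu(d+T)}=c$. Otherwise, and always from $k=0$, it goes to $S-1$ or to $k+Q-1$, according to the policy. Substitution verifies the stated vectors. ∎

**Remark 5.2.** Each departure that empties the stock starts a blocking period of mean $1/\nu_0$. In the setting of the explicit formulas above, the long-run number of lost customers per served customer under the $(r,Q)$ policy is therefore
$$\frac{\lambda\hat\theta(0)}{\nu_0}=\frac{\lambda}{\nu_0Q}\Big(\frac\lambda{\lambda+\nu}\Big)^re^{-r\nu d}.$$
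Compared with exponential service, exceptional service reduces this ratio by exactly the factor $e^{-r\nu d}$.

In introductory example (ii) we have $\nu m=3/2$, so there is a continuum of product form distributions with mean $1/2$. For $\nu=2$ we have $\nu m=1$, and only the exponential one is left.

### 5.2 Unreliable server with preventive maintenance

In the model of [KD13, Section 3.5], the working state $k\in\{0,\dots,N-1\}$ counts the services since the last repair or maintenance. The server fails at rate $\nu_k$ and is maintained after $N$ services. Repair and maintenance block the system and reset the counter to $0$.

**Proposition 5.3.** *Let $N\ge2$ and $\nu_1,\dots,\nu_{N-1}>0$. Then $\hat Z$ has a stationary distribution of product form if and only if $B$ is exponential, or $\nu_1=\dots=\nu_{N-1}=:\nu$ and $B$ is $\nu$-exceptional.*

*Proof.* In working time, a state $k\ge1$ jumps at rate $\nu_k$ to the absorbing state $0$. Each of the states $1,\dots,N-1$ is accessible from everywhere in the chain of (2.3). So $(\alpha P_t)(k)=\hat\theta(k)e^{-\nu_kt}$ with $\hat\theta(k)>0$ for these states. If the rates all equal $\nu$, then $G(G+\nu I)=0$. Apply Theorem 4.1. ∎

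### 5.3 Tandem system with finite intermediate buffer

As in [KD13, Section 3.4], let $Y\in\{0,\dots,N+1\}$ count the customers at a second, exponential station with rates $\nu_k>0$. Then $K_B=\{N+1\}$, $R(k,k+1)=1$ for $k\le N$, and $v(k,k-1)=\nu_k$ for $k\ge1$. This model shows that condition (iii) concerns the vector $\alpha$ and not just the spectrum of $G$.

**Proposition 5.4.** *Let $N\ge1$ and $c=\lambda e^{-\nu_Nd}/(\lambda+\nu_N)$. Then $\hat Z$ has a stationary distribution of product form if and only if $B$ is exponential, or $B$ is $\nu_N$-exceptional and*
$$\nu_k=\frac{\nu_N}{1-c},\qquad1\le k<N.$$
*In the second case $\hat\theta(k)=(1-c)c^{k-1}$ for $1\le k\le N$, and $\hat\theta(N+1)=c^N$.*

*Proof.* Let $\mathbf 1_0$ be the point mass at $0$. Every solution of (2.3) has $\alpha(0)=\hat\theta(0)=0$, while $\alpha P_t\to\mathbf 1_0$. So (ii) fails, and the condition on $\alpha$ in (iii) reads
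$$\alpha P_t=e^{-st}\alpha+(1-e^{-st})\mathbf 1_0.$$
This is equivalent to $\alpha G=s(\mathbf 1_0-\alpha)$. After summing over the coordinates $j\ge k$, it is equivalent to
$$\nu_k\,\alpha(k)=s\sum_{j=k}^N\alpha(j),\qquad1\le k\le N.\tag{5.1}$$

Put $c_s=\lambda e^{-sd}/(\lambda+s)$. Under (5.1), equation (2.3) becomes $\hat\theta(1)=1-c_s$ and $\hat\theta(k+1)=c_s\alpha(k)$ for $1\le k\le N$. Here $\alpha(k)=\hat\theta(k)$ for $k<N$, and $\alpha(N)=\hat\theta(N)+\hat\theta(N+1)$. The unique solution has
$$\alpha(k)=(1-c_s)c_s^{k-1}\quad(1\le k<N),\qquad\alpha(N)=c_s^{N-1}.$$
This vector satisfies (5.1) if and only if $\nu_N=s$ and $\nu_k=s/(1-c_s)$ for $k<N$. ∎

## 6 Useful lemmata

In this section $\chi$ is a $C^1$ solution of (2.2) with $\chi(d)=0$, and $\chi$ and $\chi'$ are bounded.

**Lemma 6.1.**

**(a)** *On the open set $\{t>0:\chi(t)\ne0\}$, $B$ has a right-continuous density of locally bounded variation.*

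**(b)** *On every open interval where $B$ has such a density $b$, its Stieltjes measure satisfies*
$$\chi\,db=-B*(\chi'B).\tag{6.1}$$

**(c)** *If $\chi'(d)\ne0$, then $B$ has no atom at $d$.*

*Proof.* Let $A(t)$ be the integral in (2.2). It is the distribution function of the finite signed measure $\chi'B-B*(\chi'B)$. So $A$ is right-continuous and of bounded variation, and $b=A/\chi$ proves (a).

In (b), $\chi b=A$ holds almost everywhere on the interval, and hence everywhere by right-continuity. Taking Stieltjes measures gives
$$\chi\,db+\chi'B=\chi'B-B*(\chi'B),$$
which is (6.1).

For (c), suppose that $p=B(\{d\})>0$. As $t\downarrow d$ we have $A(t)\to p\chi'(d)$ and $\chi(t)\sim\chi'(d)(t-d)$. By (a), $b(t)\sim p/(t-d)$, which is not integrable. ∎

**Lemma 6.2.** *Let $d=0$, and suppose that $\chi'(t)\sim at^{k-1}$ as $t\downarrow0$ for some $a\ne0$ and some integer $k\ge1$. Then there are $\beta,\varepsilon>0$ such that $B$ has density $e_\beta(t)=\beta e^{-\beta t}$ on $(0,\varepsilon)$.*

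*Proof.* Choose $\varepsilon,L>0$ such that
$$0<\frac{\chi'(x)}{\chi(t)}\le\frac Lt\qquad\text{for }0<x\le t<\varepsilon.$$
By Lemma 6.1 and $B(0)=0$, $B$ has a locally absolutely continuous density $b$ on $(0,\varepsilon)$, and almost everywhere there
$$-b'(t)=\int_0^tb(t-x)\,b(x)\,\frac{\chi'(x)}{\chi(t)}\,dx.\tag{6.2}$$
In particular $b$ is non-increasing, so $tb(t)\le B(t)\to0$ as $t\downarrow0$.

We first show that $b$ is bounded. By (6.2), $-tb'(t)\le L\,(b*b)(t)$. Integration gives
$$B(t)-tb(t)\le LB(t)^2,\qquad\text{that is,}\qquad\big(t/B(t)\big)'\le L.$$
If $b(0+)=\infty$, then $t/B(t)\le1/b(t)\to0$. Hence $t/B(t)\le Lt$, and so $B(t)\ge1/L$ for all small $t$. This contradicts $B(0)=0$. Therefore $\beta:=b(0+)$ is finite, and it is positive because $d=0$.

Since $\chi'(x)\,dx/\chi(t)$ is a probability measure on $(0,t)$, the function $e_\beta$ also solves (6.2). Both $b$ and $e_\beta$ start at $\beta$ and are bounded by $\beta$. With $M(t)=\sup_{(0,t]}|b-e_\beta|$, subtraction gives $|b'(t)-e_\beta'(t)|\le2\beta M(t)$ almost everywhere. Thus $M(t)\le2\beta t\,M(t)$, and $M(t)=0$ for $t<\min(\varepsilon,1/(2\beta))$. ∎
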